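# The cost of making a staged tree regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** A staged tree model is a curved exponential family which need not be regular. We ask how many atoms a regular exponential family needs in order to have a given staged tree model on $n$ atoms as its marginal. The worst case is $2^{\Theta(n)}$, and we find the exact number for every Bayesian network consisting of one node and its independent parents. If arbitrary linear maps replace marginalization, then $2^{\Omega(\sqrt n)}$ atoms can still be necessary, and $n^{\Omega(\log n)}$ for square-free trees. These two bounds hold for linear projections of toric varieties. For such projections we also determine the worst case among one-stage trees, $2^{\Theta(n^{1/3})}$, and among trees of fixed dimension $d$, $\Theta(n^d)$.

**MSC:** Primary 62R01; secondary 62H22, 14M25.

**Keywords:** Bayesian Network, Curved Exponential Family, Incomplete Data, Staged Tree, Toric Variety.

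## 1 Introduction

Staged trees describe discrete processes in which different histories share their transition probabilities. Görgen, Leonelli and Marigliano (2022) proved that the resulting models are curved exponential families and that balanced trees give regular ones. The collider $X\to Z\leftarrow Y$ shows that "curved" cannot always be improved to "regular". We study the two nearest improvements: writing the model as a marginal of a regular family, and writing it as a linear image of one. For a model on $n$ atoms, both can be done with a family on $2^{n-1}$ atoms. We show that 1. marginals can require $2^{\Omega(n)}$ atoms, and 2. linear images can require $2^{\Omega(\sqrt n)}$ atoms, even if only an open piece of the model is wanted. The second bound uses trees which repeat a stage along a path. For trees without such repetitions we prove the bound $n^{\Omega(\log n)}$.

Both representations have a history. Marginals of regular families are the classical setting for inference from incomplete data (Sundberg, 1974; Dempster, Laird and Rubin, 1977). Montúfar and Rauh (2017) bound the number of hidden variables with which one hierarchical model covers another. We ask for equality of the two models, since the full simplex covers every model.

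Linear images arise in algebraic statistics. Görgen, Maraj and Nicklasson (2022) found that many unbalanced staged trees become toric after a linear change of coordinates, and asked whether all do. Counterexamples were given by Nicklasson (2023), Maraj and Pal (2023) and Biaggi et al. (2026), and these are the results closest to ours. They show that a toric variety projecting onto the model can need more coordinates than the dimension of the model's linear span, a number which is at most $n$. We know of no earlier superlinear lower bound for either representation. Measuring a model by its smallest well-behaved preimage is an idea we take from the extension complexity of polytopes (Yannakakis, 1991).

For discrete Bayesian networks the two representations behave very differently. Every such network is a linear projection of a toric variety with at most $n^{\log_2 3}$ coordinates. Yet a binary node with seven independent binary parents, a model on $256$ atoms, is the marginal of a regular family on $2^{71}$ atoms and of no smaller one.

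## 2 Staged trees and their lifts

### 2.1 Staged tree models

Let $\mathcal T$ be a finite tree with root $o$ in which every inner vertex $v$ has $\kappa_v\ge2$ children. Its $n$ leaves are the *atoms*, and

$$n-1=\sum_{v\text{ inner}}(\kappa_v-1). \tag{1}$$

We call $\mathcal T$ a *staged tree* if its inner vertices are partitioned into *stages*, such that every vertex in stage $c$ has $\kappa_c$ outgoing edges labelled $\theta_{c1},\dots,\theta_{c\kappa_c}$. Write $p_\theta(v)$ for the product of the labels on the path from $o$ to $v$. The *model* $\mathcal M_{\mathcal T}$ consists of the distributions $p_\theta$ on the leaves, where the labels are positive and sum to one in each stage.

Omitting one label from each stage leaves $d=\sum_c(\kappa_c-1)$ *free labels*. The parametrization has a rational inverse, because the label of an edge $(v,v')$ is $p_\theta(v')/p_\theta(v)$. So the model has dimension $d$.

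A staged tree is *square-free* if no root-to-leaf path meets a stage twice. Every discrete Bayesian network is the model of a square-free tree with one level for each variable.

### 2.2 Marginals and linear images of regular families

A *regular exponential family* on a set $\Omega$ of $s$ atoms consists of the distributions

$$q_\eta(\omega)\propto h(\omega)\exp\bigl(\eta^\top T(\omega)\bigr),\qquad \eta\in\mathbb R^D, \tag{2}$$

where $h>0$ and $T:\Omega\to\mathbb R^D$ are fixed. We place no restriction on $D$.

The *marginal size* $\sigma(\mathcal T)$ is the least $s$ for which some map from $\Omega$ to the leaves sends such a family exactly onto $\mathcal M_{\mathcal T}$. Thus $\sigma(\mathcal T)\ge n$, with equality if and only if the model is itself regular.

For linear images we work in the ring $R=\mathbb C[z_1^{\pm1},\dots,z_D^{\pm1}]$, again with $D$ arbitrary. Given $F_x\in R$ for each leaf $x$, let $F_v$ be the sum of the $F_x$ over the leaves below $v$. We call $(F_x)$ a *lift* of $\mathcal T$ if $F_o\neq0$ and

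$$F_v=F_o\,p_\theta(v)\qquad\text{for all vertices }v, \tag{3}$$

where the labels are now rational functions of $z$ which sum to one in each stage, and the free labels are algebraically independent over $\mathbb C$. The *size* of a lift is the number of monomials occurring in at least one $F_x$. The *toric size* $\tau(\mathcal T)$ is the least size of a lift.

Equivalently, $z\mapsto(F_x(z))_x$ has dense image in the projective Zariski closure of the model. So $\tau(\mathcal T)$ is the least $s$ such that a toric variety in $\mathbb P^{s-1}$ projects linearly and dominantly onto that closure. It is at least the dimension of the linear span of the model, with equality exactly when the model is toric after a linear change of coordinates over $\mathbb C$.

Lower bounds on the toric size apply to real sufficient statistics, and they apply locally.

**Lemma 1.** *Let $(q_\eta)$ be a regular exponential family on $s$ atoms. Suppose that a linear map $A$ sends $q_\eta$ into $\mathcal M_{\mathcal T}$ for all $\eta$ in an open set $U$, and that these images cover a nonempty open subset of $\mathcal M_{\mathcal T}$. Then $s\geq\tau(\mathcal T)$. In particular, $\tau(\mathcal T)\le\sigma(\mathcal T)$.*

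*Proof.* The vectors $T(\omega)$ generate a free abelian group. Choose a basis $(e_i)$ and put $z_i=\exp(\eta^\top e_i)$. Distinct exponentials are linearly independent on $U$, so this embeds the Laurent polynomials in the $z_i$ into the functions on $U$. The Laurent polynomials
$$F_x=\sum_\omega A_{x\omega}h(\omega)\exp\bigl(\eta^\top T(\omega)\bigr)$$
involve at most $s$ monomials. They satisfy (3), with the labels given by the ratios $F_{v'}/F_v$. The values of the free labels cover an open subset of $\mathbb R^d$, so these labels are algebraically independent. ∎

The first upper bound below uses the familiar device of drawing all potential outcomes in advance (see, e.g., Balke and Pearl, 1997).

**Proposition 1.** *Every staged tree satisfies $\sigma(\mathcal T)\le2^{n-1}$ and $\tau(\mathcal T)\le n^d$.*

*Proof.* At every inner vertex draw one outgoing edge, independently and with the probabilities given by the labels. The joint laws form a regular family whose sufficient statistic counts how often each label was drawn. By (1) it has $\prod_v\kappa_v\le2^{n-1}$ atoms. Following the drawn edges from the root gives a leaf with law $p_\theta$.

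For the second bound, take the free labels as the variables $z$ and put $F_x=p_\theta(x)$. These polynomials have degree at most $n-1$ in each of $d$ variables. ∎

## 3 Staged trees can be exponentially far from regular families

### 3.1 Marginals

The *collider* with parents $Y_1,\dots,Y_m$ and child $Z$ is the Bayesian network whose only edges are $Y_i\to Z$. The parents are independent, and the conditional law of $Z$ is unrestricted. We compute its marginal size by counting vertices of Newton polytopes, a viewpoint on hidden-variable models due to Pachter and Sturmfels (2004).

**Theorem 1.** *Let $\mathcal T$ represent a collider whose parents have $\kappa_1\ge\dots\ge\kappa_m\ge2$ states and whose child has $r\ge2$ states. With $Q=\kappa_1\cdots\kappa_m$,*
$$\sigma(\mathcal T)=Q\,r^{Q/\kappa_1}.$$

*Proof.* Write $\kappa=\kappa_1$ and $[r]=\{1,\dots,r\}$. Identify the parent configurations with $\mathcal Y=\prod_i\mathbb Z/\kappa_i\mathbb Z$, so that the leaves are the pairs $(y,j)\in\mathcal Y\times[r]$.

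*Upper bound.* Take as atoms the pairs $(y,\zeta)$, where $y\in\mathcal Y$ and $\zeta$ maps $\{y'\in\mathcal Y: y'_1=y_1\}$ to $[r]$. There are $Qr^{Q/\kappa}$ of them. Give $(y,\zeta)$ a probability proportional to
$$\prod_{i=1}^m\alpha_{i,y_i}\prod_{y':\,y'_1=y_1}\gamma_{y',\zeta(y')},$$
with arbitrary positive $\alpha$ and $\gamma$. This is a regular family.

Dividing the vector $\gamma_{y',\cdot}$ by a constant and multiplying $\alpha_{1,y'_1}$ by the same constant changes nothing. We may therefore assume that every $\gamma_{y',\cdot}$ sums to one, and then that every $\alpha_{i,\cdot}$ does. Under $(y,\zeta)\mapsto(y,\zeta(y))$, the leaf $(y,j)$ receives probability $\gamma_{y,j}\prod_i\alpha_{i,y_i}$. Hence the marginal is the collider model.

*Lower bound.* Suppose that the family (2) has the collider as its marginal. Let $\Omega_y$ be the set of atoms sent into $\{y\}\times[r]$, and put
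$$s_y=|\Omega_y|,\qquad P_y=\operatorname{conv}T(\Omega_y),\qquad F_y(\eta)=\sum_{\omega\in\Omega_y}h(\omega)\exp\bigl(\eta^\top T(\omega)\bigr).$$

Let $y^1,\dots,y^\kappa$ be a list of configurations. Obtain a second list $\tilde y^1,\dots,\tilde y^\kappa$ by permuting the entries of each coordinate separately. Independence of the parents gives $\prod_tF_{y^t}=\prod_tF_{\tilde y^t}$ for all $\eta$. The support function of $P_y$ is $\lim_{\lambda\to\infty}\lambda^{-1}\log F_y(\lambda\eta)$, so
$$P_{y^1}+\dots+P_{y^\kappa}=P_{\tilde y^1}+\dots+P_{\tilde y^\kappa}. \tag{4}$$

Let $\varepsilon=\min_\omega h(\omega)/\sum_\omega h(\omega)$. For each function $\zeta:\mathcal Y\to[r]$, consider the parameters $\eta$ at which
$$\Pr\bigl(Z=\zeta(y)\mid Y=y\bigr)>1-\varepsilon\qquad\text{for all }y.$$
They form an open set, which is nonempty because the marginal is the whole model. Choose $\eta_\zeta$ in this set so that it takes different values on different points of $T(\Omega)$. Let $a_y(\zeta)\in T(\Omega_y)$ be the unique maximizer of $\eta_\zeta$ on $P_y$.

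Any atom $\omega\in\Omega_y$ with $T(\omega)=a_y(\zeta)$ has conditional probability at least $\varepsilon$ given $\Omega_y$. It must therefore be sent to $(y,\zeta(y))$. So the point $a_y(\zeta)$ determines the value $\zeta(y)$.

Now fix $y$ and take the list $y^t=y+(t,\dots,t)$ for $t=1,\dots,\kappa$. We claim that the $\kappa$ points $a_{y^t}(\zeta)$ determine all of $\zeta$. Suppose that they agree for $\zeta$ and $\zeta'$, and let $y'\in\mathcal Y$ be arbitrary. Every state of every parent occurs in the list, so we can choose the second list with $\tilde y^1=y'$. Maximizing $\eta_\zeta$ and $\eta_{\zeta'}$ over (4) gives
$$\sum_ta_{\tilde y^t}(\zeta)=\sum_ta_{y^t}(\zeta)=\sum_ta_{y^t}(\zeta')=\sum_ta_{\tilde y^t}(\zeta').$$
Pair the two outer sums with $\eta_\zeta$. Each summand on the left is the unique maximizer on its polytope, so the sums agree term by term. In particular $a_{y'}(\zeta)=a_{y'}(\zeta')$, and hence $\zeta(y')=\zeta'(y')$. This proves the claim.

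It follows that $\prod_ts_{y^t}\ge r^Q$. By the inequality of arithmetic and geometric means, $\sum_ts_{y^t}\ge\kappa r^{Q/\kappa}$. Summing over all $y$ yields $\kappa s\ge Q\kappa r^{Q/\kappa}$. ∎

**Example 1.** If all variables are binary, then $n=2^{m+1}$ and $\sigma(\mathcal T)=\tfrac n2\,2^{n/4}$. The collider with two parents, which Görgen, Leonelli and Marigliano (2022) use as their example of a curved model, has $8$ atoms and marginal size $16$. With seven parents the marginal size is $2^{71}$.

On the other hand, every collider has $\tau(\mathcal T)=n$. Indeed, use as linear coordinates the probabilities of the parent configurations and of the leaves $(y,j)$ with $j<r$. The former have a monomial parametrization, and the latter are algebraically unconstrained. So a model which is toric after a linear change of coordinates can still have exponential marginal size.

### 3.2 Sparse multiples

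The proof of Theorem 1 relies on the positivity of $h$. A lift can use cancellation, and its monomials can have any degree. We therefore need bounds on the number of terms of a polynomial which depend on neither its coefficients nor its degree.

For nonzero $f\in R$, let $|f|$ be its number of terms, and let $W(f)\subseteq\mathbb Q^D$ be the span of the differences of its exponents. Newton polytopes add under multiplication. Hence $W(fg)=W(f)+W(g)$, and a multiple of $g$ whose exponents all lie in the Newton polytope of $g$ is a constant multiple of $g$.

Throughout this subsection we view elements of $\mathbb C(z)$ as functions of $w\in\mathbb C^D$ through $z_i=\exp(w_i)$. At a zero of $g$ with nonzero gradient, the *second fundamental form* is the Hessian of $g$ restricted to the tangent hyperplane. Call such a zero *good* if

- no sum of a nonempty proper subset of the terms of $g$ vanishes there, and
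- the second fundamental form has the same rank at all nearby zeros.

**Lemma 2.** *At a good zero of $g\in R$, the second fundamental form has rank at least $\dim W(g)-1$.*

*Proof.* Let $w$ be the zero and $K$ the kernel of the form. We first recall the classical fact that the zero set contains a neighbourhood of $w$ in $w+K$ (Griffiths and Harris, 1979).

Write the zero set locally as the graph of a function $\psi$, whose Hessian then has constant rank. The tangent space to a fibre of $\nabla\psi$ is the kernel of the Hessian. By symmetry, this kernel is the annihilator of the tangent space to the image of $\nabla\psi$, so it is constant along the fibre. The fibre is thus an open piece of an affine space, and $\psi$ is affine on it. This gives the fact.

For $u\in K$ and small $t$, we now have
$$0=g(w+tu)=\sum_ag_a\exp(a^\top w)\exp(t\,a^\top u).$$
The terms sharing a value of $a^\top u$ must sum to zero at $w$. As $w$ is good, there is only one such value, so $u$ annihilates $W(g)$. Hence $\dim K\le D-\dim W(g)$, and the rank is $D-1-\dim K$. ∎

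We combine this with the partial derivative method of Nisan and Wigderson (1997). For a holomorphic germ $\Phi$, let $\Delta(\Phi)$ be the dimension of the span of its partial derivatives of all orders, including $\Phi$ itself. It has the following properties.

- For $f\in R$ we have $\Delta(f)\le|f|$, since each monomial is an exponential function of $w$.
- For a polynomial in $w$, $\Delta$ is the dimension of the span of its translates.
- $\Delta$ is unchanged by invertible linear substitutions and by nonzero scalar factors.
- The bound $\Delta\le s$ passes to coefficientwise limits of Taylor series, because $\Delta(\Phi)$ is the rank of the matrix $(\partial^{\alpha+\beta}\Phi(0))_{\alpha,\beta}$.

Take affine coordinates $(x,y)$ centred at any point of $\mathbb C^D$. Give the $x$-coordinates weight two and the $y$-coordinates weight one, and let $\operatorname{in}f$ be the part of lowest weight in the Taylor series of $f$. It is a limit of scalar multiples of $f(\epsilon^2x,\epsilon y)$ as $\epsilon\to0$. Therefore
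$$|f|\ge\Delta(\operatorname{in}f). \tag{5}$$

Part (a) of the next lemma is due to Hajós (1953) for linear $g$ in one variable, and to D'Angelo and Lebl (2012) for $g=z_1+\dots+z_D$. For part (b) with $g_i=1+z_i$, see Forbes et al. (2016). We need both parts for arbitrary factors.

**Lemma 3.** *Let $f\in R$ be nonzero.*

*(a) If $g^k$ divides $f$, then $|f|\ge\binom{\dim W(g)+k}{k}$.*

*(b) If each of $g_1,\dots,g_t$ divides $f$, and $W(g_i)\not\subseteq\sum_{j<i}W(g_j)$ for every $i$, then $|f|\ge2^t$.*

*Proof.* We first prove (a) when $g$ is irreducible and $\dim W(g)=D$. Write $f=g^\mu f_1$, where $\mu\ge k$ and $g\nmid f_1$. No nonempty proper subsum of $g$ is divisible by $g$. So on a dense open subset of the zeros of $g$, these subsums, the gradient of $g$ and the polynomial $f_1$ are all nonzero. A point of this subset at which the second fundamental form has maximal rank is a good zero.

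By Lemma 2 the form is nondegenerate there. In suitable coordinates $(x,y)\in\mathbb C\times\mathbb C^{D-1}$, the polynomial $\operatorname{in}f$ is then a nonzero constant times $\rho^\mu$, where $\rho=x+y^\top y$. The translates of $\rho^\mu$ are $(\rho+2\beta^\top y+\alpha)^\mu$ with $\alpha$ and $\beta$ arbitrary. They span all polynomials of degree at most $\mu$ in the $D$ algebraically independent quantities $\rho,y_1,\dots,y_{D-1}$. By (5), $|f|\ge\binom{D+\mu}{\mu}\ge\binom{D+k}{k}$.

Next, let $g_1$ be any divisor of $f$ with $e=\dim W(g_1)>0$. After changing the basis of $\mathbb Z^D$ and multiplying $g_1$ by a monomial, we may assume that $g_1$ involves only $z'=(z_1,\dots,z_e)$. Write
$$f=\sum_uf_u(z')\,(z'')^u,\qquad f_u\ne0,$$
where $z''$ denotes the other variables. Every power of $g_1$ dividing $f$ divides each $f_u$.

Substitute generic nonzero numbers for $z'$, and denote the result by a bar. Then $\bar f$ has one term for each $u$, so
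$$|f|\ge|\bar f|\cdot\min_u|f_u|. \tag{6}$$
Moreover, a given divisor $g$ of $f$ becomes a divisor $\bar g$ of $\bar f$, and $W(\bar g)$ is the image of $W(g)$ in $\mathbb Q^D/W(g_1)$.

For (b), each $f_u$ is a multiple of a non-unit and so has at least two terms. The divisors $\bar g_2,\dots,\bar g_t$ of $\bar f$ satisfy the hypothesis, and (6) gives the result by induction on $t$.

For (a) we use induction on $\dim W(g)$, the case of dimension zero being trivial. Let $g_1$ be an irreducible factor of $g$ and put $e'=\dim W(g)-e$. Apply the first case to each $f_u$ and the induction hypothesis to $\bar f$. Then (6) gives
$$|f|\ge\binom{e'+k}{k}\binom{e+k}{k}\ge\binom{e+e'+k}{k}.\qquad∎$$

A square-free tree does not supply high powers of its labels. For these trees we use products of transversal factors instead.

**Lemma 4.** *Let $r$ and $E$ be positive integers. Let $\varphi_i=a_i/b_i$, for $i=1,\dots,r$, be algebraically independent rational functions in lowest terms, with*
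$$\dim W\bigl(a_ib_i(b_i-a_i)\bigr)\ge4r^2E.$$
*Suppose that $G\in R$ is nonzero and that the products $G\prod_{i\in I}\varphi_i$, for $I\subseteq\{1,\dots,r\}$, all lie in the span of the same $s$ monomials. Then $s\ge E^r$.*

*Proof.* We first choose a point at which all level sets have a second fundamental form of high rank.

Fix $i$ and drop it from the notation. Let $S$ be the union of the supports of $a$ and $b$. For $S'\subseteq S$, let $a_{S'}$ and $b_{S'}$ be the corresponding subsums. If $a_{S'}b=ab_{S'}$, then coprimality gives $(a_{S'},b_{S'})=(ca,cb)$ with $c\in R$. Comparing Newton polytopes shows that $c$ is constant, hence $0$ or $1$, and so $S'$ is empty or equal to $S$.

Consequently, for generic $w$ and $t=\varphi(w)$, the polynomial $a-tb$ has support $S$ and none of its nonempty proper subsums vanishes at $w$. For generic $w$ we also have $d\varphi(w)\neq0$, and the second fundamental form of the level set has its maximal rank. So $w$ is a good zero of $a-tb$. Since $W(a-tb)\supseteq W(ab(b-a))$, Lemma 2 shows that the Hessian of $\varphi$ has rank at least $4r^2E-1$ on $\ker d\varphi(w)$.

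Choose $w$ so that this holds for every $i$, the differentials $d\varphi_i(w)$ are linearly independent, and $G(w)\ne0$. The Laurent polynomial
$$f=G\prod_{i=1}^r\bigl(\varphi_i-\varphi_i(w)\bigr)$$
has at most $s$ terms. Take coordinates $(x_1,\dots,x_r,y)$ centred at $w$ with $x_i=d\varphi_i(w)$. Up to a nonzero constant,
$$\operatorname{in}f=\prod_{i=1}^r\bigl(x_i+B_i(y,y)\bigr),$$
where $B_i$ is half the Hessian of $\varphi_i$ on the $y$-space.

Put $J=2rE$. We choose vectors $u_1,\dots,u_J$ in the $y$-space one at a time so that, for all $i$,
$$B_i(u_j,u_j)\ne0,\qquad B_i(u_j,u_l)=0\quad(j\ne l).$$
At step $j$, the orthogonality conditions define a subspace of the $y$-space. Its codimension in each $\ker d\varphi_i(w)$ is at most $(r-1)+r(j-1)\le rJ-1$. Restriction to a hyperplane lowers the rank of a symmetric form by at most two. So each $B_i$ has rank at least $(2rJ-1)-2(rJ-1)=1$ on this subspace, and a generic vector in it can serve as $u_j$.

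Translate $\operatorname{in}f$ by $((-B_i(\beta,\beta))_i,\beta)$ and then substitute $x_i=-B_i(y,y)$. The result is $2^r\prod_iB_i(\beta,y)$. For $\beta=\sum_j\beta_ju_j$ and $y=\sum_jy_ju_j$, it equals $2^rL(\beta_1y_1,\dots,\beta_Jy_J)$, where
$$L(\xi)=\prod_{i=1}^r\sum_{j=1}^JB_i(u_j,u_j)\,\xi_j.$$
As $\beta$ varies, these polynomials span a space whose dimension is the number of terms of $L$. By (5), this number is at most $s$.

It remains to count the terms of $L$. Consider the algebra $\mathbb C[\xi_1,\dots,\xi_{2r-1}]/(\xi_1^2,\dots,\xi_{2r-1}^2)$. Multiplication by a linear form with no zero coefficient is injective from degree $i$ to degree $i+1$ whenever $i<r$. Indeed, after rescaling the variables its matrix is the inclusion matrix of $i$-subsets in $(i+1)$-subsets, which has full rank (Gottlieb, 1966).

Hence every set of $2r-1$ variables contains the $r$ variables of some square-free term of $L$. Double counting gives
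$$s\ge\binom Jr\Big/\binom{2r-1}r\ge\Bigl(\frac J{2r-1}\Bigr)^r\ge E^r.\qquad∎$$

### 3.3 Linear images

Fix a lift of a staged tree. For each stage $c$, write its labels in lowest terms. Let $g_c$ be the product of the distinct irreducible factors of their numerators and denominators, and put $W_c=W(g_c)$. The sum-to-one conditions force these spaces to be large.

**Lemma 5.** *For every set $C$ of stages, $\dim\sum_{c\in C}W_c\ge\sum_{c\in C}(\kappa_c-1)$.*

*Proof.* Let $e$ be the dimension on the left. After a change of basis of $\mathbb Z^D$, every label of a stage in $C$ is an element of $\mathbb C(z_1,\dots,z_e)$ times a monomial in the other variables. In the identity $\sum_j\theta_{cj}=1$, the labels for which this monomial is not $1$ must then sum to zero.

A nonempty sum of labels from one stage is a nonzero polynomial in the free labels, so it cannot vanish. Hence all labels of the stages in $C$ lie in $\mathbb C(z_1,\dots,z_e)$. Comparing transcendence degrees gives the claim. ∎

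We now build trees in which all factors of many polynomials $g_c$ must divide a product of four of the $F_v$. A *chain* is a path with prescribed labels, together with the remaining edges of its inner vertices, all of which end in leaves.

Let $\ell\ge1$ and $m=2^\ell$. The trees $\mathcal A_\ell$ and $\mathcal B_\ell$ share the following frame. The root forms a stage of its own and has three children, and all other stages are binary. Below the first child lies a complete binary tree of depth $\ell$ with one stage for each level. We denote its end vertices by $v_y$, for $y\in\{0,1\}^\ell$. The stages added next are called *active*.

- In $\mathcal A_\ell$ there is one active stage for each $y$, with labels $\theta_y$ and $1-\theta_y$. Below $v_y$ lies a chain with the label $\theta_y$ repeated $m$ times. We set $k=m$.
- In $\mathcal B_\ell$ there are $\ell$ active stages for each $y$, with labels $\theta_{yi}$ and $1-\theta_{yi}$. They form the levels of a complete binary tree of depth $\ell$ below $v_y$. We set $k=1$.

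In both trees, a chain below the second child of the root uses the first label of every active stage $k$ times and ends in a leaf $u$. A chain below the third child does the same with the second labels and ends in a leaf $u'$.

By (1), $\mathcal A_\ell$ has $3m^2+m+2$ atoms and $\mathcal B_\ell$ has $m^2+2\ell m+2$. The tree $\mathcal B_\ell$ is square-free.

**Theorem 2.** *With $n$ denoting the number of atoms of the tree in question,*
$$\tau(\mathcal A_\ell)\ge2^{\sqrt n/8}\quad\text{for all }\ell,\qquad\tau(\mathcal B_\ell)\ge n^{(1/4-o(1))\log_2n}\quad\text{as }\ell\to\infty.$$

*Proof.* Take a lift of size $s$ of either tree, and put
$$H=F_{v_{0\cdots0}}\,F_{v_{1\cdots1}}\,F_u\,F_{u'}.$$
Then $H\ne0$ and $|H|\le s^4$. If $\bar y$ is the complement of $y$, then (3) gives $F_{v_y}F_{v_{\bar y}}=F_{v_{0\cdots0}}F_{v_{1\cdots1}}$. So every $F_{v_y}$ divides $H$.

Let $g$ be the least common multiple of the $g_c$ over all active stages. We claim that $g^k$ divides $H$. Let $\nu$ be the order of vanishing along an irreducible factor of $g$. Note that $\nu(F_v)\ge0$ for all $v$.

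Case 1: some active label has negative order. Both labels of its stage then have negative order, since they sum to one. Let $\theta$ be the first of them, and let $v_y$ be the vertex to which the stage belongs. The product $F_{v_y}\theta^k$ is a sum of some of the $F_x$, so it lies in $R$. Hence $\nu(F_{v_y})\ge k$.

Case 2: no active label has negative order. Then some active label has positive order, and (3) gives $\nu(F_u)\ge k$ or $\nu(F_{u'})\ge k$.

In both cases $\nu(H)\ge k$, which proves the claim.

For $\mathcal A_\ell$, Lemma 5 gives $\dim W(g)\ge m$. By Lemma 3(a),
$$s^4\ge|H|\ge\binom{2m}m\ge2^m.$$
As $n\le4m^2$, the first bound follows.

For $\mathcal B_\ell$, let $E=\lfloor m/(16\ell^4)\rfloor$, which is positive for large $\ell$, and put $e=4\ell^2E$. Suppose first that for some $y$, all $\ell$ active stages below $v_y$ have $\dim W_c\ge e$. A binary stage with first label $a/b$ has $W_c=W(ab(b-a))$. Each product $F_{v_y}\prod_{i\in I}\theta_{yi}$ is a sum of some of the $F_x$. So Lemma 4 applies with $G=F_{v_y}$ and $r=\ell$, and
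$$s\ge E^\ell=2^{\ell^2-O(\ell\log\ell)}.$$

Otherwise, choose for every $y$ an active stage below $v_y$ with $\dim W_c<e$. By Lemma 5, these $m$ spaces together span at least $m$ dimensions. Go through them in order, and keep a space whenever it is not contained in the sum of those already kept. At least $m/e$ spaces are kept, and each corresponding $g_c$ divides $H$. Lemma 3(b) gives
$$s^4\ge2^{m/e}\ge2^{4\ell^2}.$$

In either case $\log_2s\ge(1-o(1))\ell^2$. Since $\log_2n=2\ell+o(1)$, the second bound follows. ∎

By Lemma 1, these bounds apply to every regular family which maps linearly onto an open piece of either model.

In two natural classes the method gives the correct order of growth. The first is the class of one-stage trees, which Görgen, Maraj and Nicklasson (2022) relate to Veronese varieties.

**Theorem 3.** *Consider staged trees with at most $n$ atoms, as $n\to\infty$.*

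*(a) The largest toric size of a tree with a single stage is $2^{\Theta(n^{1/3})}$.*

*(b) For each fixed $d\geq1$, the largest toric size of a tree of dimension $d$ is $\Theta(n^d)$, with constants depending on $d$.*

*Proof.* For the lower bounds, use a single stage $c$ with labels $\theta_0,\dots,\theta_d$, and fix integers $K\ge k\ge1$. Take the smallest tree which contains the following paths from the root:

- for each $j$, a path with the label $\theta_j$ repeated $K$ times;
- a path which uses every label $k$ times and ends in a vertex $u$.

By (1), this tree has at most $1+d(d+1)(K+k)$ atoms.

Take a lift of size $s$. Let $\nu$ be the order along an irreducible factor of $g_c$, and put $\mu=\min_j\nu(\theta_j)$. If $\mu\geq0$, then some label has positive order, so $\nu(F_u)\ge k$. If $\mu<0$, then $F_o\theta_j^K\in R$ for all $j$ implies
$$\nu(F_o)\ge K|\mu|,\qquad\nu(F_u)\ge\bigl(K-(d+1)k\bigr)|\mu|.$$
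Moreover, $\dim W_c\ge d$ by Lemma 5.

With $K=k=d$, it follows that $g_c^d$ divides $F_oF_u$. Lemma 3(a) gives $s^2\ge\binom{2d}d\ge2^d$, for a tree with at most $5d^3$ atoms. This is the lower bound in (a).

With $K=(d+2)k$, it follows that $g_c^k$ divides $F_u$. Hence $s\ge\binom{d+k}k\ge k^d/d!$, for a tree with at most $1+d(d+1)(d+3)k$ atoms. Together with Proposition 1 this proves (b).

For the upper bound in (a), consider any one-stage tree with $d+1$ labels and at most $n$ atoms. By (1), fewer than $n/d$ edges join two inner vertices. Some label therefore occurs on at most $k=\lfloor n/d^2\rfloor$ of these edges, and so at most $k+1$ times on any root-to-leaf path.

Take the other $d$ labels as the variables $z$. Each $p_\theta(x)$ then has at most $\binom{d+k+1}d\le n\binom{d+k}d$ terms. For $k\geq1$, the inequality $\log(1+t)\le t^\gamma/\gamma$ with $\gamma=1/3$ and $\gamma=2/3$ gives
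$$\log\binom{d+k}d\le d\log\Bigl(1+\frac kd\Bigr)+k\log\Bigl(1+\frac dk\Bigr)\le\frac92(d^2k)^{1/3}\le\frac92n^{1/3}.$$
The final bound also holds for $k=0$. Thus $\tau(\mathcal T)\le n^2\exp(\tfrac92n^{1/3})$. ∎

We have not determined the largest toric size among all staged trees. It lies between $2^{\Omega(\sqrt n)}$ and $2^{n-1}$, and for square-free trees our lower bound is only $n^{\Omega(\log n)}$. Bayesian networks cannot close either gap, as the final result shows.

**Corollary 1.** *Among discrete Bayesian networks with at most $n$ atoms, the largest marginal size is $2^{\Theta(n)}$, while the toric size is at most $n^{\log_23}$. If $\mathcal A_\ell$ has $n$ atoms, then every discrete Bayesian network which has $\mathcal M_{\mathcal A_\ell}$ as a marginal has at least $2^{\sqrt n/13}$ joint states.*

*Proof.* The statement on marginal size follows from Proposition 1 and Example 1.

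For the toric size, let the variables have $\kappa_1,\dots,\kappa_m\ge2$ states. Take as $z$ the conditional probabilities of all states but the last. In the probability of an atom, the $i$th variable contributes a factor with $\kappa_i$ terms if it is in its last state, and with one term otherwise. Summing over all atoms gives at most
$$\prod_i(2\kappa_i-1)\le\prod_i\kappa_i^{\log_23}\le n^{\log_23}$$
monomials.

Finally, suppose that a network with $N$ joint states has $\mathcal M_{\mathcal A_\ell}$ as a marginal. Composing this lift with the marginalization gives a lift of $\mathcal A_\ell$. By Theorem 2, $N^{\log_23}\ge2^{\sqrt n/8}$, and $8\log_23<13$. ∎
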